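# Exact Sample Size Thresholds for Operator Neural Jump ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many training paths the Operator Neural Jump ODE of Krach, Löthgren and Teichmann (2026) needs. They prove that models of width, depth and weight norm at most $m$ converge to the optimal predictor along some random sequence of sample sizes, which depends on the unknown law and is not quantified. For ReLU networks with a tanh readout, we give necessary and sufficient conditions on deterministic sample sizes $N_m$. The training loss converges to the optimal loss if and only if $N_m/m^{m/2+3}\to\infty$. All near-minimizers converge in the pseudo-metrics $d_k$ if and only if $N_m/m^{m/2+9/2}\to\infty$, and in test loss if and only if $N_m/m^{m/2+6}\to\infty$. Under mild sampling assumptions, these thresholds are the same for every process that cannot be predicted perfectly. At $N_m\asymp m^{m/2+3}$, every empirical risk minimizer is inconsistent. The lower bounds rest on a chaotic vector field that factors through a single neuron.

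## 1 Introduction

Forecasters of yield curves and volatility surfaces can enlarge their models at will, but they cannot enlarge the history of the market. For them, a convergence guarantee is only as useful as its demand for data.

The Neural Jump ODE (Herrera et al., 2021; Krach et al., 2022) learns the conditional expectation of a process from irregular observations. Krach, Löthgren and Teichmann (2026), henceforth KLT, extend it to function-valued processes. Their Theorem 4.4 and Corollary 4.8 give convergence of the training loss, of the predictions in pseudo-metrics $d_k$, and of the test loss. The sample size for complexity $m$ is defined as the first one at which an unobservable error is small. Since the model has $O(m^3)$ parameters, one might hope that polynomially many paths suffice.

We show that superexponentially many are needed, and we find the exact order for each of the three statements. The relevant capacity is the number of parameters, $m^3$, times the largest Lipschitz constant of the vector field, $m^{m/2}$. The lower bounds hold for each individual law because of the operator structure. The evaluation point enters the latent dynamics and every observation has its own location, so locations can serve as addresses in a table of training errors.

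Marion (2023), Bleistein and Guilloux (2023) and Hanson and Raginsky (2024) prove upper bounds on the generalization error of neural differential equations. Our sufficient conditions use a covering argument of the kind found in the first two. Álvarez-López et al. (2026) and Liu et al. (2026) interpolate data by ReLU flows whose width grows with the sample. The closest lower bound we know is that of Koiran and Sontag (1998), who show that the VC dimension of recurrent networks can grow like the number of weights times the input length. None of these gives a necessary sample size under the constraints of KLT.

The difficulty is that a Euclidean norm constraint on a deep network favors maps of rank one (Timor et al., 2023; Jacot, 2023). Amplifying two channels instead of one already loses a factor $2^{m/2}$. We therefore construct a chaotic flow whose entire vector field passes through one neuron. It builds on the clocked simulation of maps by ODEs (Branicky, 1995) and on the anti-integrable coding of orbits (Aubry and Abramovici, 1990). We also use that a ReLU network can store as many values as it has weights, up to a constant (Daubechies et al., 2022). The inconsistency of all minimizers follows a principle known for kernel methods: overfitting without spare capacity is harmful (Haas et al., 2023).

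### 1.1 Outline of the Paper

Section 2 gives the setting and Section 3 recalls the model. Section 4 states the thresholds and proves first their sufficiency and then their necessity.

## 2 Problem Setting

### 2.1 Technical Background and Observation Framework

Let $\Xi\subset\mathbb R^{d_\Xi}$ be bounded, with a probability measure $\mu_\Xi$. Let $X_t(\xi)\in\mathbb R^{d_X}$ be a jointly measurable random field on $[0,T]\times\Xi$. It is observed at $n\ge1$ random times $0=t_0<\dots<t_{n-1}\le T$. The observation $O_i$ consists of $t_i$, a number $J_i\ge1$ and, for $j\le J_i$, a location $\xi^i_j$, a mask $M^i_j\in\{0,1\}^{d_X}$ and the value $M^i_j\odot X_{t_i}(\xi^i_j)$. We write $J^*=\max_{i<n}J_i$.

A *predictor* $Z$ consists of measurable functions $Z_{t_i-}(\xi)$ of $(O_0,\dots,O_{i-1},t_i,\xi)$ and $Z_{t_i}(\xi)$ of $(O_0,\dots,O_i,\xi)$. The optimal predictor satisfies
$$\hat X_{t_i-}(\xi^i_j)=\mathbb E\big[X_{t_i}(\xi^i_j)\mid O_0,\dots,O_{i-1},t_i,\xi^i_j\big],$$
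and $\hat X_{t_i}$ reproduces the values observed at $t_i$. Its other values play no role below.

### 2.2 Model Assumptions

**Assumption 1.** The field $X$, the tuple $(n,(t_i),(J_i))$, the individual locations $\xi^i_j\sim\mu_\Xi$ and the mask arrays $(M^i_j)_j$, $i\ge0$, are mutually independent. Each mask entry equals $1$ with positive probability.

**Assumption 2.** $\mathbb E[nJ^*]<\infty$ and $\mathbb E\big[\frac1n\sum_i\frac1{J_i}\sum_j|X_{t_i}(\xi^i_j)|_2^2\big]<\infty$.

**Assumption 3.** For some affine map $\zeta:\Xi\to[0,1]$, the law of $\zeta$ under $\mu_\Xi$ has a density bounded by a constant $D$.

**Assumption 4.** For some $i\ge1$, we have $\mathbb P\big(n>i,\ X_{t_i}(\xi^i_1)\ne\hat X_{t_i-}(\xi^i_1)\big)>0$.

**Remark 2.1.** KLT require $n$ and $J^*$ to be integrable separately; we use their product to control $d_k$. We do not need their assumption that $\hat X$ has a generalized time derivative. Their example $X_t(\xi)=W_t\cos\xi$ satisfies our assumptions when observed at Poisson times and at boundedly many uniform locations in $[-5,5]$.

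**Definition 2.2.** For $k$ with $\mathbb P(n>k)>0$, let
$$d_k(Z,Z')=\mathbb E\Big[\,|M^k_1\odot(Z-Z')_{t_k}(\xi^k_1)|_1+|(Z-Z')_{t_k-}(\xi^k_1)|_1\ \Big|\ n>k\Big].$$

## 3 The Operator Neural Jump ODE Model

### 3.1 O-NJ-ODE Definition

For each $\xi\in\Xi$, the hidden state starts at $H_{0-}(\xi)=\rho(0,0,\xi,0)$ and follows
$$H_{t_i}=\rho(H_{t_i-},t_i,\xi,\psi_i),\qquad \dot H_t=f(H_t,t,t_i,\xi)\quad(t_i<t<t_{i+1}).$$
The output is $Y^\theta_t(\xi)=g(H_t(\xi))$. The generalized kernel is
$$\psi_i=\frac1{J_i}\sum_{j\le J_i}\varphi^1(\xi,\xi^i_j,\tilde X^i_j,M^i_j,J_i)\odot\varphi^2(j),$$
where $\tilde X^i_j$ is the observed value with missing coordinates taken from $Y^\theta_{t_i-}(\xi^i_j)$.

We use the activations of KLT's baseline. The networks $f,\rho,\varphi^1,\varphi^2$ use ReLU, while $g$ uses tanh and has at least one hidden layer. All output layers are affine. As in KLT, $\Theta_m$ contains the models whose widths and depths are at most $m$ and in which the parameter vectors of $f$, $\rho$, $(\varphi^1,\varphi^2)$ and $g$ each have Euclidean norm at most $m$. Output dimensions count as widths, and depth is the number of affine maps.

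On $\Theta_m$, each output coordinate is bounded by $B_m:=2m^{3/2}$. If $f$ has depth $L\le m$ and $m\ge3$, the inequality of arithmetic and geometric means gives
$$\operatorname{Lip}(f)\le(m^2/L)^{L/2}\le m^{m/2}.$$
To exhibit the role of this constant, we fix any sequence $\lambda_m$ with $m^6\le\lambda_m\le m^{m/2}$ for large $m$. Let $\Theta^\lambda_m\subset\Theta_m$ contain the models for which $f$ is $\lambda_m$-Lipschitz in the hidden state, and set
$$\mathcal C_m:=m^3\lambda_m .$$
The class of KLT is the case $\lambda_m=m^{m/2}$.

### 3.2 Objective Function

A *slot* is a tuple $s=(i,j,a,\pm)$ with $i<n$, $j\le J_i$ and $(M^i_j)_a=1$. Its weight is $\omega_s=1/(nJ_i)$, so $\sum_s\omega_s\le2d_X$. Let $X_s=X_{t_i}(\xi^i_j)_a$. For a predictor, let $Z_s$ be $Z_{t_i}(\xi^i_j)_a$ for the sign $+$ and $Z_{t_i-}(\xi^i_j)_a$ for the sign $-$. Slots with sign $-$ and $i\ge1$ are *forecast slots*, and $t_i-t_{i-1}$ is their *gap*.

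Write $\nu[F]=\mathbb E\sum_s\omega_sF_s$ and $\|F\|^2=\nu[F^2]$. The objective of KLT is $\Phi(\theta)=\|X-Y^\theta\|^2$. By Assumption 1, additional conditioning on the sampling scheme does not change $\hat X$. Hence, as in their Lemma 4.2, every predictor satisfies
$$\|X-Z\|^2=\Psi^*+\|Z-\hat X\|^2,\qquad\Psi^*:=\|X-\hat X\|^2.\tag{1}$$
The same identity holds on the slots with $i=0$ and sign $-$ alone. Their contribution to $\Psi^*$ is denoted by $\Psi_0$. It vanishes if $X_0$ is deterministic.

Fix an i.i.d. sequence of training paths and deterministic integers $N_m\ge m^5$. The symbols $\mathbb E_m$, $\nu_m$ and $\|\cdot\|_m$ refer to averages over the first $N_m$ paths. Quantities without this subscript refer to an independent test path. Set
$$\hat\Phi_m(\theta)=\|X-Y^\theta\|_m^2,\qquad\hat\Phi^{\min}_m=\min_{\Theta^\lambda_m}\hat\Phi_m .$$
We call $\theta_m\in\Theta^\lambda_m$ *near-minimizers* if $\hat\Phi_m(\theta_m)-\hat\Phi_m^{\min}\to0$. Constants $c,C>0$ never depend on $m$.

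## 4 Convergence Thresholds

**Theorem 4.1.** *Let Assumptions 1–4 hold. Each statement below holds almost surely if its condition is satisfied, and fails almost surely otherwise.*

| | Statement | Condition | Threshold for $\Theta_m$ |
|---|---|---|---|
| (a) | $\hat\Phi_m^{\min}\to\Psi^*$ | $N_m/\mathcal C_m\to\infty$ | $m^{m/2+3}$ |
| (b) | All near-minimizers satisfy $d_k(Y^{\theta_m},\hat X)\to0$ for all $k$ | $N_m/(m^{3/2}\mathcal C_m)\to\infty$ | $m^{m/2+9/2}$ |
| (c) | All near-minimizers satisfy $\Phi(\theta_m)\to\Psi^*$ | $N_m/(m^3\mathcal C_m)\to\infty$ | $m^{m/2+6}$ |

At and below the first threshold, the failure is much stronger.

**Theorem 4.2.** *Under Assumptions 1–4, the following hold almost surely.*

*(a) If $N_m\asymp\mathcal C_m$, then every sequence of near-minimizers, and in particular of exact minimizers, satisfies $\liminf\Phi(\theta_m)>\Psi^*$ and fails to converge to $\hat X$ in some $d_k$.*

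*(b) If $N_m=o(\mathcal C_m)$, then $\hat\Phi^{\min}_m\to\Psi_0$. Moreover, let $Z$ be any predictor with $\|Z\|<\infty$ that agrees with $\hat X$ outside the forecast slots. Then some near-minimizers satisfy $\|Y^{\theta_m}-Z\|\to0$.*

### 4.1 Convergence above the Thresholds

We need three lemmas. The first compares modes of convergence. Let $S_k$ be the set of slots with $i=k$ and $j=1$. Put $\bar d(Z)=\nu[\mathbf 1_-\min(|Z-\hat X|,1)]$, where $\mathbf 1_-$ selects the sign $-$.

**Lemma 4.3.** *For predictors $Z,Z'$,*
$$d_k(Z,Z')\le C_k\,\mathbb E\sum_{s\in S_k}|Z_s-Z'_s|\le C_k'\|Z-Z'\|.$$
*If $d_k(Z^m,\hat X)\to0$ for every $k$, then $\bar d(Z^m)\to0$.*

*Proof.* The mask $M^k_1$ is independent of $n$ and of the left-limit predictions, which gives the first inequality. The second follows from Cauchy–Schwarz, since $\sum_{S_k}1/\omega_s\le2d_XnJ^*$.

The locations at $t_k$ are i.i.d. given the past, $n$, $t_k$ and $J_k$. The contribution of $i=k$ to $\bar d(Z^m)$ is therefore at most the minimum of $d_k(Z^m,\hat X)$ and $d_X\mathbb E[\mathbf 1_{n>k}/n]$. The latter is summable in $k$, so dominated convergence applies. ∎

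By Hornik (1991, Theorems 1 and 2), tanh networks with one hidden layer are dense in $L^2$ of any finite measure on Euclidean space, and uniformly dense in the continuous functions on any compact set. The same holds with five hidden layers, since the first four can apply tanh coordinatewise, which is a homeomorphism onto its image.

Call a model *plain* if $f$ is a constant unit vector, $\rho$ is affine, $g$ has five hidden layers, and the hidden state does not depend on $g$. The next lemma adapts the storage argument of KLT.

**Lemma 4.4.** *The outputs of plain models are $\|\cdot\|$-dense among predictors of finite norm.*

*Proof.* It suffices to approximate a bounded predictor $Z$. Fix $R\in\mathbb N$. Let $\varphi^1$ output $R$ copies of
$$\big(1,\ \xi^i_j,\ \max(-RM^i_j,\min(\tilde X^i_j,RM^i_j)),\ M^i_j\big).$$
This discards the imputed values exactly. Let the $p$-th block of $\varphi^2(j)$ have entries $(1-|j-p|)_+$. The jump network stores $\xi$, pushes $(t_i,\psi_i)$ into a shift register of length $R$, and resets a clock to zero. The field $f$ advances only the clock.

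Suppose the available history has at most $R$ times, at most $R$ locations per time and values bounded by $R$. Then the hidden state determines that history, the current time and $\xi$. So $Z$ agrees with a function of the hidden state, with the same bound, outside a set whose $\nu$-measure vanishes as $R\to\infty$. Approximate this function by $g$. ∎

A fixed model belongs to $\Theta^\lambda_m$ for large $m$. The law of large numbers thus gives, almost surely,
$$\limsup\hat\Phi^{\min}_m\le\Psi^*.\tag{2}$$

**Lemma 4.5.** *Let $b_m=O(m^3)$. Let $L^\theta_m\in[0,b_m]$ be functions of one path with $|L_m^\theta-L_m^{\theta'}|\le b_m\max_s|Y^\theta_s-Y^{\theta'}_s|$. For each $\kappa\in(0,1)$, almost surely and uniformly in $\theta\in\Theta^\lambda_m$,*
$$(1-\kappa)\,\mathbb EL_m^\theta\le\mathbb E_mL_m^\theta+\frac{Cb_m\mathcal C_m}{\kappa N_m}+o(1).\tag{3}$$
*If $b_m$ is bounded, then for each $\kappa>0$, in the same sense,*
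$$\mathbb E_mL_m^\theta\le\frac{e^\kappa}{\kappa}\,\mathbb EL_m^\theta+\frac{Cb_m\mathcal C_m}{\kappa N_m}+o(1).\tag{4}$$
*Here $C$ does not depend on $\kappa$. If the maximum is needed only over the slots at time $0-$, then $\mathcal C_m$ can be replaced by $m^4\log m$.*

*Proof.* Let $E_m$ be the event that $n$, $J^*$ and $\sum_s\omega_sX_s^2$ are at most $m^4$. These events increase, and $\mathbb P(E_m^c)=O(m^{-4})$. On $E_m$, all inputs of the kernel are polynomially bounded in $m$.

Let $\theta,\theta'$ share an architecture, let $\Delta=|\theta-\theta'|_2$, and let $A$ denote quantities of the form $m^{Cm}$. By induction over layers, each network $F$ of the model satisfies
$$|F_\theta(x)|\le A(1+|x|),\qquad|F_\theta(x)-F_{\theta'}(x')|\le A|x-x'|+A(1+|x'|)\Delta.$$
Since $f$ is $\lambda_m$-Lipschitz, Grönwall's inequality bounds $1+\sup_\xi|H|$ on $E_m$ by $\bar H=A^{n+1}e^{\lambda_mT}$.

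Put $\delta_i=\sup_\xi|H^\theta_{t_i-}-H^{\theta'}_{t_i-}|$. The imputed values differ by at most $A(\delta_i+\bar H\Delta)$, so
$$\delta_0\le A\Delta,\qquad\delta_{i+1}\le Ae^{\lambda_m(t_{i+1}-t_i)}(\delta_i+\bar H\Delta).$$
Hence the outputs differ on $E_m$ by at most $A^{Cn}e^{2\lambda_mT}\Delta\le e^{C\lambda_m}\Delta$, where we used $\lambda_m\ge m^6$. At time $0-$ they differ by at most $A\Delta$.

There are at most $m^{Cm}$ architectures, each with $O(m^3)$ parameters in a ball of radius $2m$. So some $\mathcal G_m\subset\Theta^\lambda_m$ with $\log|\mathcal G_m|\le C\mathcal C_m$ approximates all outputs on $E_m$ to within $m^{-4}$. For time $0-$ alone, $\log|\mathcal G_m|\le Cm^4\log m$ suffices.

For $L\in[0,b]$, convexity gives $\mathbb Ee^{\pm\kappa L/b}\le\exp((e^{\pm\kappa}-1)\mathbb EL/b)$. By Markov's inequality, each of
$$(1-e^{-\kappa})\mathbb EL\le\kappa\,\mathbb E_mL+bx/N_m,\qquad\kappa\,\mathbb E_mL\le e^\kappa\,\mathbb EL+bx/N_m$$
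fails with probability at most $e^{-x}$. Apply this to $L^\theta_m\mathbf 1_{E_m}$ for $\theta\in\mathcal G_m$, with $x=\log|\mathcal G_m|+m$, and use Borel–Cantelli. The remaining errors $b_mm^{-4}$ and $b_m\mathbb P(E_m^c)$ vanish. For (4), we also use that $\mathbb E_m\mathbf 1_{E_m^c}\to0$ almost surely, by monotonicity of $E_m$. ∎

*Proof of sufficiency in Theorem 4.1.* Let $\theta_m$ be near-minimizers, write $Y=Y^{\theta_m}$, and let $[\cdot]_B$ denote clipping to $[-B,B]$.

**Step 1: Training loss.** Suppose $N_m/\mathcal C_m\to\infty$. Apply (3) to $\sum_s\omega_s([X_s]_B-[Y_s]_B)^2$, which is at most the loss of the path, and let $\kappa\to0$. Together with (1), this gives
$$\big(\Psi^*+\|[Y]_B-\hat X\|^2\big)^{1/2}\le\hat\Phi_m(\theta_m)^{1/2}+\|X-[X]_B\|+o(1).$$
In view of (2), we obtain (a) and also
$$\lim_{B\to\infty}\limsup_m\|[Y]_B-\hat X\|=0.\tag{5}$$
Since $N_m\ge m^5$, the same argument on the slots at time $0-$ shows, with no further condition on $N_m$, that
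$$\liminf\hat\Phi^{\min}_m\ge\Psi_0.\tag{6}$$

**Step 2: The metrics $d_k$.** Let $L=\sum_{s\in S_k}(|Y_s|-B)_+$. By (5) and Lemma 4.3, it suffices to prove $\lim_B\limsup_m\mathbb EL=0$. Here $b_m=O(m^{3/2})$, so under the condition of (b), inequality (3) reduces the claim to the same one for $\mathbb E_mL$.

For $\eta>0$ we have
$$(|y|-B)_+\le\eta\omega_sy^2+\frac{\mathbf 1\{\eta\omega_sB<1\}}{4\eta\omega_s}.$$
Moreover, $\|Y\|_m$ is bounded by (2). Thus
$$\limsup_m\mathbb E_mL\le C\eta+\frac C\eta\,\mathbb E\big[nJ^*\mathbf 1\{nJ^*>\eta B\}\big].$$
Let $B\to\infty$ and then $\eta\to0$.

**Step 3: Test loss.** Let $L=\sum_s\omega_s\min((X_s-Y_s)^2,4B_m^2)$, so that $b_m=O(m^3)$. Under the condition of (c), inequalities (2) and (3) give $\limsup\mathbb EL\le\Psi^*$. Since $|Y_s|\le B_m$,
$$\Phi(\theta_m)-\mathbb EL\le4\nu\big[X^2\mathbf 1\{|X|>B_m\}\big]\to0.$$
Together with (1), this proves (c). ∎

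### 4.2 Storage Capacity of the Model

We now show that the model can read a table with $c\,\mathcal C_m$ entries. The first lemma provides a fixed flow that reads a table of arbitrary length from its initial condition. We use freely that ReLU networks are closed under sums, composition, minima and maxima.

For a *window* $I=[\alpha,\alpha']\subset[0,1]$, put $h_I(r)=\min((r-\alpha)_+,(\alpha'-r)_+)$. Let $\beta$ denote clipping to $[0,1]$.

**Lemma 4.6.** *There are $P>0$ and $q_0\in\mathbb R^3$ such that every finite $\mathcal V\subset[0,1]$ admits a ReLU network $V:\mathbb R^{10}\to\mathbb R^{10}$, with a hidden layer of width one, that has the following property. Write the state as $(q,y,r,x',x,z,\alpha,\alpha')$ with $q\in\mathbb R^3$, and start the flow of $V$ at*
$$(q_0,0,r_0,0,x_0,0,\alpha,\alpha'),\tag{7}$$
*where $I=[\alpha,\alpha']$ is a window. For any $K\in\mathbb N$ and $v_0,\dots,v_{K-1}\in\mathcal V$ there is a seed $x_0\in[0,1]$ such that, for all $I$ and all $r_0\in[0,K)$, the coordinate $z$ is nondecreasing and*
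$$z(jP)=P\,(j-k)_+\min\big(v_k,h_I(r_0-k)\big),\qquad k=\lfloor r_0\rfloor,\quad j=0,1,\dots$$
*If $r_0<0$, then $z\equiv0$ for every $x_0\in\mathbb R$.*

*Proof.* We first describe a discrete program and then implement it with a scalar control.

**Step 1: The program.** Choose disjoint nondegenerate closed intervals $K_v\subset[0,1]$, $v\in\mathcal V$. Let $\phi:\mathbb R\to[-1,1]$ map each $K_v$ affinely onto $[-1,1]$, and let $\pi:\mathbb R\to[0,1]$ equal $v$ on $K_v$. Take both to be continuous and piecewise affine with finitely many pieces. One cycle performs the following additions in order.

| $i$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Register | $y$ | $r$ | $x'$ | $x$ | $z/P$ |
| Increment $A_i$ | $\min(\pi(x),h_I(r))$ | $-1$ | $\phi(x)$ | $\phi(x')$ | $\beta(y)$ |

Each increment lies in $[-1,1]$ and does not depend on its own register.

Let $\phi_l$ be the restriction of $\phi$ to $K_{v_{\lfloor l/2\rfloor}}$, and set $x_{-1}=x_{2K}=0$. The map
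$$(x_l)_{0\le l<2K}\mapsto\big(\phi_l^{-1}(x_{l+1}-x_{l-1})\big)_{0\le l<2K}$$
sends $[0,1]^{2K}$ continuously into itself. By Brouwer's theorem it has a fixed point, which satisfies $x_{l+1}=x_{l-1}+\phi(x_l)$. With its entry $x_0$ as the seed, cycle $k\in\{0,\dots,K-1\}$ starts with $x=x_{2k}\in K_{v_k}$ and $r=r_0-k$.

As $h_I$ vanishes outside $(0,1)$, the register $y$ can change only in cycle $\lfloor r_0\rfloor$, and never if $r_0<0$. So $z$ has the stated value after $j$ cycles.

**Step 2: A clock driven by a scalar.** Let $b_1,b_2,b_3$ be the unit vectors of $\mathbb R^3$ and $b_4=-(1,1,1)$. For $L\ge18$, let the step function $\iota(t)$ of period $P=12L$ take the values $1,2,3,4,3,2$, starting at $t=0$, for durations $3L,L,2L,3L,L,2L$. The path $p(t)=\int_0^tb_{\iota}$ traces $L$ times the closed polygon with vertices
$$(0,0,0),\ (3,0,0),\ (3,1,0),\ (3,1,2),\ (0,-2,-1),\ (0,-2,0).$$
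This polygon is simple. Two adjacent edges lie in the plane $p_1=3$, two adjacent edges lie in $p_1=0$, and the remaining two have $p_3-p_2=0$ and $p_3-p_2=1$, respectively.

Put $q(t)=\int_{t-1}^tp$, $q_0=q(0)$ and $u_0(t)=\int_{t-1}^t\iota$. Let $G_q$ interpolate $G_q(i)=b_i$ linearly and be constant on each side of $[1,4]$. Successive values of $\iota$ differ by one, so $\dot q=G_q(u_0)$.

On any time interval of length $L$, the path $p$ uses at most two velocities, and these are linearly independent. Some linear functional equals $1$ on both. Thus $t$ is an affine function of $q(t)$ on each interval of length $L-1$. Times further apart modulo $P$ satisfy $|p(t)-p(t')|\ge cL$, while $|q-p|\le\sqrt3$. We fix $L$ so large that $q$ is injective modulo $P$.

**Step 3: One scalar for all registers.** Let $\chi$ be odd, continuous and piecewise affine, with $\chi(u)=u$ on $[-1,1]$ and support in $[-2,2]$. Define $G:\mathbb R\to\mathbb R^{10}$ by the following velocities:

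- $G_q(u)$ for the clock;
- $\chi(u+4i)$ for register $i\le4$;
- $P(-18-u)_+$ for $z$;
- zero for $\alpha$ and $\alpha'$.

We have $u_0=1$ on $[1,54]$, and we modify the signal on this interval in every period. It descends at unit speed from $1$ to $-18$, pausing for three time units at each of $-4,-8,-12,-16,-18$. It then returns to $1$ at unit speed. At time $\tau$ after the start of pause $i\le4$, we add the pulse $\gamma(\tau,A_i)$, where
$$\gamma(\tau,a)=\beta(\tau-1+a)-\beta(\tau-1).$$
During pause $5$ we subtract $\gamma(\tau,A_5)$. For $|a|\le1$, the pulse vanishes outside $(0,3)$, is bounded by $1$ in absolute value, has the sign of $a$, and integrates to $a$.

Call the resulting signal $u(t,\mathbf x)\in[-19,4]$, where $\mathbf x$ collects the seven coordinates other than $q$. Under the velocity $G(u(t,\mathbf x))$ the clock is unaffected, since $G_q=b_1$ on $(-\infty,1]$. Each complete sweep through the support of a register contributes $\int\chi=0$. During pause $i$, only register $i$ moves, earlier registers have completed their sweep, and later ones have not begun theirs. Hence each period executes one cycle exactly. Also $\dot z\ge0$.

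**Step 4: Removing the time variable.** By Step 2 and compactness, finitely many closed cubes $Q_l$ cover the clock curve and have the following property. Whenever $q(t)$ lies in the concentric cube $2Q_l$ of twice the size, we have $\ell_l(q(t))=t$ modulo $P$, where $\ell_l$ is an affine function clipped to a bounded interval. Set
$$U(q,\mathbf x)=\min_l\big\{u(\ell_l(q),\mathbf x)+C\operatorname{dist}_\infty(q,Q_l)\big\}.$$
This is a ReLU network, because $u$ is one on bounded time intervals.

At $q=q(t)$, the terms with $q\in2Q_l$ are at least $u(t,\mathbf x)$, with equality if $q\in Q_l$. For large $C$, all other terms exceed $4$. So $U(q(t),\mathbf x)=u(t,\mathbf x)$, and the trajectories of Step 3 are the unique solutions for the Lipschitz field $V=G\circ U$. Finally, $U+19\ge0$ passes unchanged through a single ReLU neuron. ∎

Next we run this flow at the largest admissible speed and let the jump network choose among $cm^3$ seeds.

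**Proposition 4.7.** *Fix a finite $\mathcal V\subset[0,1]$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for large $m$, there are $\Gamma\ge c\,\mathcal C_m$ disjoint sets in $[0,1]$, called cells, and a phase map $\vartheta$ from their union to $[0,1)$, with the following properties.*

*(i) The cells cover Lebesgue measure $1-\varepsilon$. In each cell, the set $\{\vartheta\in I\}$ has Lebesgue measure at most $|I|/\Gamma$ for every window $I$.*

*(ii) Choose a window $I$ and a value $v\in\mathcal V$ for each cell. Let $\bar y(\xi)=\min(v,h_I(\vartheta))$, evaluated at $\zeta(\xi)$, with $\bar y=0$ outside the cells. Any plain model can then be extended within $\Theta^\lambda_m$ by hidden coordinates that leave the old ones unchanged. One of them, $z$, vanishes at $0-$ and at each $t_i$, and for $i\ge1$ satisfies*
$$\tfrac\varepsilon2\,\bar y(\xi)\,\mathbf 1\{t_i-t_{i-1}\ge\varepsilon\}\ \le\ z_{t_i-}(\xi)\ \le\ 2T\,\bar y(\xi).\tag{8}$$
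*How large $m$ must be depends on the plain model, but not on the window or on the assignment of values.*

*Proof.* **Step 1: The vector field.** Append the constant velocities of the plain model to $V$. Insert copies of the layer of width one, with weight $1$, until the depth is $m$. The squared weights now sum to at most $m+C_0$ and the squared biases to at most $C_0$, where $C_0\ge1$ depends only on $\mathcal V$.

Multiply every weight matrix by $a\ge1$ and the $l$-th bias by $a^{l-m}$. By homogeneity, the new network computes $h\mapsto V(\Lambda h)$ with $\Lambda=a^m$. If $a^2\le m-C_0$, its squared norm is at most
$$(m-C_0)(m+C_0)+C_0\le m^2.$$
For large $m$ we have $(m-C_0)^{m/2}\ge e^{-C_0}m^{m/2}$. So we may take $\Lambda=c_0\lambda_m$ with $c_0=\min(e^{-C_0},1/\operatorname{Lip}V)$. If $\tilde h$ is a trajectory of $V$, then $\Lambda^{-1}\tilde h(\Lambda t)$ is a trajectory of this network.

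**Step 2: The cells.** Let $w$ be a power of two in $[c_1m,2c_1m]$, for a small absolute constant $c_1$. Put
$$K=\Big\lfloor\frac{\varepsilon\Lambda}{2P}\Big\rfloor,\qquad r_0(\zeta)=K\big(2\operatorname{dist}(w^3\zeta,\mathbb Z)-\varepsilon\big).$$
A cell is a set on which the *block* $\lfloor w^3\zeta\rfloor$ and the index $\lfloor r_0\rfloor\in\{0,\dots,K-1\}$ are constant. The phase is the fractional part of $r_0$. On each block, $r_0$ is uniformly distributed on an interval of length $K$. This gives (i) with $\Gamma=w^3K$.

**Step 3: The jump network.** Index the blocks by their three digits in base $w$. Lemma 4.6 gives a seed $x_{lij}\in[0,1]$ for the values in block $(l,i,j)$. The jump network must output $\Lambda^{-1}$ times (7), with the correct seed whenever $r_0\ge0$.

The function $2\operatorname{dist}(w^3\zeta,\mathbb Z)$ is an iterate of the tent map. It needs depth and squared norm $O(\log m)$.

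If $r_0\ge0$, then $w^3\zeta$ is at distance at least $\varepsilon/2$ from the integers, so $\beta(2\,\cdot/\varepsilon)$ compares it exactly with any integer. Compare successively with the multiples of $w^2$, $w$ and $1$, subtracting the part already determined. This yields the indicator vectors $e^1,e^2,e^3\in\{0,1\}^w$ of the three digits. It takes four layers of width $O(w)$ with parameters bounded by $m^4$. Multiply their weights by $m^{-5}$ and the $l$-th bias by $m^{-5l}$. Their squared norm becomes $O(1)$, and their outputs are multiplied by $\sigma=m^{-20}$.

Carry these outputs through $w$ further layers. In the one indexed by $l$, also compute the $w$ neurons
$$\frac\sigma m\Big(\sum_ix_{lij}e^2_i+e^1_l+e^3_j-2\Big)_+,\qquad0\le j<w,$$
and add them to an accumulator in the next layer. Only the neuron whose indices $l,j$ match the block can be nonzero, and it equals $\sigma/m$ times the seed. Each layer has squared norm $O(w)$. Then $O(\log m)$ layers of width one, with weights at most $2$, multiply the accumulator by $m/(\sigma\Lambda)$.

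The other entries of (7) are biases. Carrying $r_0/\Lambda$ and the plain jump map to the same depth costs constant width and squared norm $O(m)$. In total, width and depth are at most $Cw+O(\log m)$ and the squared norm is at most $Cw^2+O(m)$, with $C$ absolute. The constraints therefore hold for small $c_1$.

**Step 4: The output.** If $r_0<0$, then $z\equiv0$. Otherwise, at time $t$ after the last observation, Lemma 4.6 gives
$$\bar y\,(t-PK/\Lambda)\le z\le\bar y\,(t+P/\Lambda).$$
This implies (8) for large $m$. ∎

### 4.3 Failure below the Thresholds

Let $S$ be the total number of training locations. Almost surely, $S/N_m\to\mathbb E\sum_{i<n}J_i<\infty$.

For $Q\in\mathbb N$, the $Q$ equal windows of $[0,1]$ divide each cell into $Q$ *subcells*. The *margin* consists of the points outside the cells and those with $\operatorname{dist}(Q\vartheta,\mathbb Z)<\varepsilon$. A subcell is *occupied* if it contains $\zeta(\xi)$ for a training location $\xi$. A training location is *isolated* if it lies outside the margin and is alone in its subcell.

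**Lemma 4.8.** *If $S\le\varepsilon\Gamma Q$, then the margin and the occupied subcells together have $\mu_\Xi$-probability at most $4D\varepsilon$. For fixed $\mathcal V,\varepsilon,Q$, almost surely, for all large $m$ with $S\le\varepsilon\Gamma Q$, at most $16D\varepsilon S$ locations are not isolated.*

*Proof.* By Proposition 4.7(i), the margin has Lebesgue measure at most $3\varepsilon$, and each subcell at most $1/(\Gamma Q)$. This gives the first claim.

Condition on the numbers of locations and reveal the locations one by one. Each falls into the margin or a previously occupied subcell with conditional probability at most $4D\varepsilon$. By Chernoff's bound, more than $8D\varepsilon S$ do so with probability at most $e^{-4D\varepsilon S/3}$. This is summable, as $S\ge m^5$. The number of non-isolated locations is at most twice the number of such events. ∎

*Proof of Theorem 4.2.* **Step 1: A fixed gain in training loss.** We show that along any deterministic subsequence with $N_m=O(\mathcal C_m)$, almost surely,
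$$\limsup\hat\Phi_m^{\min}<\Psi^*.\tag{9}$$
The residual $X-\hat X$ is conditionally centered. By Assumption 4, there are thus a coordinate $a$ and $\eta>0$ such that the forecast slots in coordinate $a$ with gap at least $\eta$ and $X-\hat X\ge2\eta$ have $\nu$-measure at least $4\eta$.

Take any plain model with $\|Y-\hat X\|^2\le\eta^3$. Call a forecast slot in coordinate $a$ *improvable* if its gap is at least $\eta$ and $X-Y\ge\eta$. By Chebyshev's inequality, these slots have $\nu$-measure at least $3\eta$. So eventually their $\nu_m$-measure is at least $2\eta$.

Let $\mathcal V=\{0,1\}$. Choose $\varepsilon\le\eta$ and then a constant $Q$ such that eventually $16D\varepsilon S/N_m\le\eta$ and $S\le\varepsilon\Gamma Q$. By Lemma 4.8, improvable slots at isolated locations have $\nu_m$-measure at least $\eta$. One of the $Q$ windows carries at least $\eta/Q$ of it. Select this window. Give a cell the value $1$ exactly if its selected subcell contains the location of such a slot.

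Add $\eta\tanh^{\circ5}(z)$ to coordinate $a$ of the readout. By (8), the training predictions change only in the selected slots. There they increase by an amount in $[u_*,\eta]$, where $u_*=\eta\tanh^{\circ5}(\varepsilon^2/(2Q))$. Each of these squared errors drops by at least $\eta u_*$. Therefore
$$\limsup\hat\Phi^{\min}_m\le\Psi^*+\|Y-\hat X\|^2-\eta^2u_*/Q.$$
The last term does not depend on the plain model, so Lemma 4.4 gives (9).

**Step 2: Every minimizer fails.** Let $N_m\asymp\mathcal C_m$ and let $\theta_m$ be near-minimizers. Suppose that $\bar d(Y^{\theta_m})\to0$ along a subsequence. Applying (4) and letting $\kappa\to\infty$, we find along it that
$$\nu_m\big[\mathbf 1_-\min(|Y^{\theta_m}-\hat X|,1)\big]\to0.$$
For $B\ge1$ we have
$$(x-y)^2\ge\min((x-\hat x)^2,B)-2B\min(|y-\hat x|,1).$$
Since $X=\hat X$ on slots with sign $+$, it follows that $\liminf\hat\Phi_m(\theta_m)\ge\nu[\min((X-\hat X)^2,B)]$ along the subsequence. Letting $B\to\infty$ contradicts (9). Hence $\liminf\bar d(Y^{\theta_m})>0$, and (a) follows from (1) and Lemma 4.3.

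**Step 3: Arbitrary limits.** Let $N_m=o(\mathcal C_m)$ and $\eta>0$. Choose a plain model with $\|Y-Z\|\le\eta$. At locations with $i\ge1$, consider the residual vector $R=M^i_j\odot(X_{t_i}-Y_{t_i-})(\xi^i_j)$. Round it, by a fixed rule, to one of finitely many vectors $R_b\in[-B,B]^{d_X}$, with $\|\cdot\|$-error at most $\eta$ on the forecast slots.

For small $\varepsilon$, choose $v_b\in(0,\varepsilon]$ such that the intervals $[\varepsilon v_b/2,2Tv_b]$ are disjoint. Use $\mathcal V=\{0\}\cup\{v_b\}_b$ and $Q=1$. Eventually $S\le\varepsilon\Gamma$. Give a cell the value $v_b$ if it contains an isolated location with $i\ge1$ and rounded residual $R_b$. Give all other cells the value $0$.

Take a continuous map $[0,2T]\to[-B,B]^{d_X}$ that vanishes at $0$ and equals $R_b$ on the $b$-th interval. Approximate it uniformly to within $\eta$ by a fixed tanh network with five hidden layers. Add this network, evaluated at $z$, to the readout.

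At isolated locations with gap at least $\varepsilon$, the correction reproduces the rounded residual to within $\eta$. By Lemma 4.8, the other forecast slots eventually have $\nu_m$-measure at most $\eta^2/B^2$, if $\varepsilon$ is small enough. On all remaining slots $z=0$. The resulting models $\theta_m$ therefore satisfy
$$\limsup\hat\Phi_m(\theta_m)^{1/2}\le\Psi_0^{1/2}+C\eta.$$
On a test path, $z$ vanishes outside the occupied cells, whose probability is at most $DS/\Gamma\to0$. Hence $\limsup\|Y^{\theta_m}-Z\|\le C\eta$. In both bounds, $C$ depends only on $d_X$. Letting $\eta\to0$ slowly with $m$ and using (6) proves (b). ∎

*Proof of necessity in Theorem 4.1.* For (a), this is (9). Set $p=1$ for (b) and $p=2$ for (c). If the condition fails, then $N_m=O(m^{3p/2}\mathcal C_m)$ along a subsequence. We may assume that $N_m/\mathcal C_m$ converges in $[0,\infty]$ along it, and we use exact minimizers outside it. The preceding proofs apply along subsequences.

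If the limit is positive and finite, Theorem 4.2(a) applies. If it is zero, apply Theorem 4.2(b) with $Z_{t_i-}=\hat X_{t_i-}+(1,\dots,1)$ for $i\ge1$, and use Lemma 4.3. In the remaining case $\hat\Phi^{\min}_m\to\Psi^*$, and we hide a large error between the training locations.

**Step 1: An unobserved set.** Let $\mathcal V=\{0,1\}$. Fix $\varepsilon$ with $4D\varepsilon\le1/2$ and $\mathbb P(n\ge2,\,t_1\ge\varepsilon)>0$. Put
$$Q=\lceil S/(\varepsilon\Gamma)\rceil=O(m^{3p/2}).$$
By the first part of Lemma 4.8, there is a window whose unoccupied subcells, with the margin removed, form a set $F$ of probability at least $1/(2Q)$. Select this window, and give a cell the value $1$ exactly if its selected subcell is unoccupied.

Extend a plain model by Proposition 4.7. Then $z=0$ at every training location. On the other hand, if $t_1\ge\varepsilon$ and $\zeta(\xi)\in F$, then
$$z_{t_1-}(\xi)\ge\varepsilon^2/(2Q)\ge cm^{-3}.$$

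**Step 2: The readout.** Let $\tau_m(z)=\tanh(mz/4)$, which is at least $\min(mz/8,1/2)$ for $z\ge0$. Add
$$\frac{\sqrt m}2\sum_{l=1}^{\lfloor m/2\rfloor}\tanh\big(\tau_m^{\circ4}(z)\big)$$
to the first output coordinate. This uses five hidden layers, width at most $m/2$, and squared norm at most $3m^2/8+m/2$. The model thus remains in $\Theta^\lambda_m$ for large $m$.

The added term vanishes at $z=0$, so the training loss is unchanged. It is at least $cm^{3/2}$ on the event of Step 1. By Assumption 1, the new output $Y'$ and the plain output $Y$ satisfy
$$d_1(Y',Y)\ge cm^{3/2}/Q,\qquad\|Y'-Y\|^2\ge cm^3/Q,\tag{10}$$
where $c$ does not depend on the plain model. The first bound stays away from zero if $p=1$, and the second does if $p=2$.

**Step 3: Conclusion.** Let the plain models approach $\hat X$ in $\|\cdot\|$, slowly enough that the construction applies and their training losses tend to $\Psi^*$. The modified models are then near-minimizers. By (1), (10) and Lemma 4.3, they violate (b) or (c), respectively. ∎

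For a guarantee that covers all laws, restricting to exact minimizers does not lower the thresholds.

**Corollary 4.9.** *Let $X\equiv0$, let Assumptions 1–3 hold, and let $\mathbb P(n\ge2)>0$. Then parts (b) and (c) of Theorem 4.1 hold with exact minimizers in place of near-minimizers.*

*Proof.* The proof of sufficiency did not use Assumption 4. For necessity, apply Steps 1 and 2 of the last proof to a plain model with zero readout. The modified model has training loss zero and satisfies (10). ∎

**Remark 4.10.** With $\lambda_m=m^6$, the schedule $N_m=m^{13}$ gives all three convergence statements for every law satisfying Assumptions 1–3. A polynomial Lipschitz constraint on $f$ thus removes the superexponential cost, and by Lemma 4.4 it preserves universality.

**Remark 4.11.** If depth counts hidden layers instead of affine maps, the same proofs apply with $m^{(m+1)/2}$ in place of $m^{m/2}$.

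## 5 Conclusion

The unspecified sample sizes in the convergence theory of Operator Neural Jump ODEs can be made deterministic and independent of the law, and we have found their exact order. The training loss converges once the sample outgrows the number of parameters times the Lipschitz constant of the vector field. Convergence in $d_k$ costs one further factor of the readout's range, and convergence of the test loss costs two.

Our results concern global minimization and the exact flow, as do those of KLT. They make no claim about gradient descent or a fixed Euler grid. Above the first threshold, the lower bounds exhibit bad near-minimizers alongside good ones. It remains open whether the exact minimizers for a given noisy process are consistent in that range.
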